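# Exact Minimax Limits for Componentwise Smoothing in Varying Coefficient Models With Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

Chiang, Rice, and Wu (2001) estimate each curve of a varying coefficient model separately, using the inverse sample second moment matrix of the time-independent covariates. The variance of their estimator grows with the other coefficients and diverges as this matrix approaches singularity. We determine when these losses can be avoided. There are $n$ subjects, each with a fixed number of independent uniform visit times, and $k+1$ centered Gaussian covariates whose unknown covariance has eigenvalues in a fixed interval. The curves satisfy bounds on curvature and total signal. Accuracy is the length of an equal-tailed, fixed-length confidence interval at an interior time. When $n-k\to\infty$, a normalized form of their equivalent kernel estimator is asymptotically minimax, constant included, if and only if $k/n^{3/4}\to\infty$ and $(1-k/n)\log n\to\infty$. We also find the exact minimax constant for $k=o(n^{3/4})$ and throughout the window $|k-n|=O(n/\log n)$, where the sample matrix may be singular.

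KEY WORDS: Blaschke products; Confidence intervals; Equivalent kernel; Longitudinal data; Minimax constants; Unknown design covariance.

## 1. INTRODUCTION

Longitudinal studies often record many baseline characteristics of each subject but measure the response only a few times. A standard model for such data is

$$Y_{ij}=\mathbf X_i^T\boldsymbol\beta(t_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$

with $N=nm$ observations. We write $\mathbf X_i=(X_i^{(0)},\mathbf W_i^T)^T$ and $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_*^T)^T$. Here $X^{(0)}$ is the covariate of interest and $\mathbf W$ contains $k\ge1$ others. The target is $\beta_0(t)$ at a fixed $t\in(0,1)$.

Hoover, Rice, Wu, and Yang (1998) fitted all the curves jointly, and Fan and Zhang (2000) smoothed pointwise least squares fits. Chiang, Rice, and Wu (2001), henceforth CRW, observed that $\Sigma=E(\mathbf X\mathbf X^T)$ does not depend on time and can be estimated once from all subjects. Each curve then requires only a univariate smoother. This simplicity has two costs. Their variance contains a term, $M_r^{(0)}$ in their notation, through which the other coefficients act as noise. Their Remark 1 also warns of instability when the estimate of $\Sigma$ is nearly singular. Their theory treats fixed $k$ and gives no lower bounds.

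Later work on high-dimensional varying coefficient models concerns rates, mainly under sparsity (Klopp and Pensky 2015; Law and Ritov 2021). The closest results on an unknown $\Sigma$ concern ordinary linear regression. Least squares is exactly minimax when the coefficients are unbounded (Mourtada 2022), which does not settle the case of bounded signal. Celentano and Montanari (2021) and Chen, Liu, and Mukherjee (2024) gave estimators for unknown $\Sigma$ when there are more covariate vectors than dimensions. Verzelen and Gassiat (2018) and Kong and Valiant (2018) proved lower bounds for explained variance when the dimension far exceeds the sample size. Lu (2026) studied minimax rates for linear functionals when their ratio is a constant above one. Theorem 6 of arXiv:2612.26386 excludes a parametric rate for a quadratic functional when the ratio equals one.

We determine minimax constants over all estimators, under the Gaussian design and smoothness assumptions of section 3.1. There are three findings. First, the extra variance term of CRW can be removed completely when $k\ll n^{3/4}$, but none of it can be removed when $n^{3/4}\ll k\le n$. Second, in the latter range the factor $1/(1-k/n)$ caused by matrix inversion is also unavoidable if $n-k\gg n/\log n$. This holds however short the fixed interval containing the eigenvalues of $\Sigma$ may be. Third, when $|k-n|=O(n/\log n)$, the best possible factor is

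$$\frac{1-(k/n)^{D_n}}{1-k/n},$$

where $D_n$ is an explicit multiple of $\log n$. To our knowledge, these constants are new.

Section 2 defines the estimators, section 3 states the results, and section 4 evaluates the limiting efficiency. The Appendixes contain the proofs.

## 2. ESTIMATION PROCEDURES

### 2.1 Componentwise Smoothing

The equivalent kernel of the cubic smoothing spline (Silverman 1984) is

$$K(v)=2^{-3/2}\{\sin(|v|/\sqrt2)+\cos(|v|/\sqrt2)\}\exp(-|v|/\sqrt2).$$

Its Fourier transform is $(1+\xi^4)^{-1}$. Hence $K+K^{(4)}$ is the point mass at zero and, in the $L^2$ norm,

$$K(0)=2^{-3/2},\qquad \|K\|^2=\tfrac34K(0),\qquad \|K''\|^2=\tfrac14K(0).$$

Put $K_h(v)=K(v/h)/h$. For weights $A_i$ depending only on $\mathcal X=(\mathbf X_1,\dots,\mathbf X_n)$, define

$$T(A,h)=\frac{\sum_{i,j}K_h(t_{ij}-t)A_iY_{ij}}{\sum_{i,j}K_h(t_{ij}-t)A_iX_i^{(0)}}. \tag{2}$$

Let $\mathbf u=(1,0,\dots,0)^T$, $\widehat\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$, and $\widehat U_i=\mathbf u^T\widehat\Sigma^{-1}\mathbf X_i$. The *componentwise estimator* is $\hat\beta_0=T(\widehat U,h)$.

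*Remark 1.* Replacing the denominator of $\hat\beta_0$ by $N$ gives the equivalent kernel estimator (13) of CRW, with smoothing parameter $h^4$. The normalization removes the contribution of $\beta_0(t)$ itself to the variance. The proof of Lemma C.1 shows that the two versions agree to first order when $\beta_0(t)\to0$.

### 2.2 Two Modifications

For small $k$, we subtract a pilot estimate of $\mathbf W_i^T\boldsymbol\beta_*$ from the responses before applying (2). The pilot is specified in Appendix D.

For $k$ near $n$, we avoid matrix inversion. Let $b$ bound the eigenvalues of $\Sigma$. Given coefficients $c_0,\dots,c_J$ and a set of $n'$ subjects, put

$$\hat{\boldsymbol\omega}=\frac1b\sum_{j=0}^Jc_j\operatorname{ave}\Big\{\prod_{l=1}^j\big(\mathbf I-\mathbf X_{i_l}\mathbf X_{i_l}^T/b\big)\Big\}\mathbf u, \tag{3}$$

where the average is over ordered tuples of distinct subjects. Split the sample into $\lceil\log^2n\rceil$ nearly equal groups. For subject $i$, take $A_i=\mathbf X_i^T\hat{\boldsymbol\omega}$, with (3) computed from the other groups.

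Unbiased estimation of polynomial approximations to $\Sigma^{-1}$ goes back to Robins, Li, Tchetgen, and van der Vaart (2008) and Kong and Valiant (2018). Here the coefficients must be chosen to attain an exact constant.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Assumptions

Fix $m\ge1$, positive constants $\sigma,B,L$, and $0<a<1/\bar e<b$. Write $|\mathbf y|_W^2=\operatorname{var}(\mathbf W^T\mathbf y)$. Let $\mathcal P_n$ consist of the models (1) satisfying the following conditions.

**A1.** Subjects are independent. The $t_{ij}$ are independent, uniform on $[0,1]$, and independent of $\mathcal X$.

**A2.** $\mathbf X_i\sim N(0,\Sigma)$, where $a\mathbf I\preceq\Sigma\preceq b\mathbf I$ and $\mathbf u^T\Sigma^{-1}\mathbf u\le\bar e$.

**A3.** The curves have absolutely continuous derivatives, and

$$\sup_s|\beta_0(s)|\le L,\quad \int_0^1(\beta_0'')^2\le L^2,\quad \int_0^1|\boldsymbol\beta_*''|^2\le kL^2,\quad \sup_s|\boldsymbol\beta_*(s)|_W\le B.$$

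**A4.** Given the covariates and times of subject $i$, each $\epsilon_{ij}$ has mean zero, variance at most $\sigma^2$, and third absolute moment at most $2\sigma^3$.

Thus the other curves are, on average, as smooth as the target. Dependence among the errors of one subject is unrestricted. Estimators may use all the fixed constants.

### 3.2 The Criterion and an Approximation Constant

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. For an estimator $T$, let $\Delta_n(T)$ be the infimum of those $x$ for which

$$P\{T-\beta_0(t)>x\}\le\alpha/2\quad\text{and}\quad P\{T-\beta_0(t)<-x\}\le\alpha/2$$

for all $P\in\mathcal P_n$. Set $\Delta_n^*=\inf_T\Delta_n(T)$. For $V>0$, define

$$h(V)=\Big(\frac{z^2V}{3L^2N}\Big)^{1/4},\qquad \delta(V)=2^{1/4}L\,h(V)^{3/2}=(2L)^{1/4}\Big(\frac{z^2V}{3N}\Big)^{3/8}.$$

At $h=h(V)$,

$$\delta(V)=L\|K''\|h^{3/2}+z\|K\|\{V/(Nh)\}^{1/2}. \tag{4}$$

This is the classical benchmark for one regression curve observed $N$ times with error variance $V$. It rests on the optimal recovery arguments of Li (1982), Donoho (1994), and Armstrong and Kolesár (2018). Our task is to find the correct $V$.

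For $0<\rho<1$, put

$$\gamma(\rho)=\Big[2(1-\rho)\int_0^{\pi/2}\frac{d\phi}{\sqrt{(1+\rho)^2-(1-\rho)^2\sin^2\phi}}\Big]^{-1}.$$

The following lemma uses the classical discretization of an equilibrium measure (see Saff and Totik 1997). It supplies both the best weights and the least favorable prior.

**Lemma 3.1.** For each $\rho\in(0,1)$ there are $\lambda>0$ and, for every $d\ge1$, points $0=\zeta_0<\dots<\zeta_d=\rho$ such that $\Pi_d(\zeta)=\prod_{j=0}^d(\zeta-\zeta_j)/(1-\zeta_j\zeta)$ satisfies

$$\Pi_d'(1)\sim\gamma(\rho)\lambda d,\qquad \max_{[0,\rho]}|\Pi_d|\le\exp\{-\lambda d+o(d)\},\qquad \min_j|\Pi_d'(\zeta_j)|\ge\exp(-\lambda d).$$

### 3.3 Minimax Risks

Let $\kappa=k/n$ and $D_n=\frac38\gamma(1-a/b)\log n$. Define

$$V_n^C=\frac{\bar e(\sigma^2+B^2)}{1-\kappa},\qquad V_n^*=\bar e(\sigma^2+B^2)\frac{1-\kappa^{D_n}}{1-\kappa}.$$

The last fraction means $D_n$ when $\kappa=1$.

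**Theorem 3.1.** Under A1–A4, if $n-k\to\infty$ and $h=h(V_n^C)$, then $\Delta_n(\hat\beta_0)\sim\delta(V_n^C)$.

**Theorem 3.2.** Under A1–A4, the following hold.

(a) If $k=o(n^{3/4})$, then $\Delta_n^*\sim\delta(\bar e\sigma^2)$.

(b) If $k=O(n^{3/4})$, then $\limsup\Delta_n^*/\delta(V_n^C)<1$.

(c) If $k/n^{3/4}\to\infty$ and $k\le n+O(n/\log n)$, then $\Delta_n^*\sim\delta(V_n^*)$.

**Corollary 3.1.** Under the conditions of Theorem 3.1, $\Delta_n(\hat\beta_0)/\Delta_n^*\to1$ if and only if

$$k/n^{3/4}\to\infty\quad\text{and}\quad(1-k/n)\log n\to\infty.$$

*Remark 2.* The two thresholds reflect two sample sizes. Only about $n^{3/4}$ responses fall in the smoothing window, and they limit what can be learned about $\boldsymbol\beta_*(t)$. Because the covariates are time-independent, all $n$ subjects are informative about $\Sigma$.

*Remark 3.* We do not identify the constant when $k\asymp n^{3/4}$. The results concern the equivalent kernel form of the estimator, and the proofs use normality of the covariates.

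## 4. NUMERICAL ILLUSTRATION

If $(1-k/n)\log n\to\tau>0$, the variance efficiency $V_n^*/V_n^C$ tends to $1-\exp(-\tau D_n/\log n)$. Table 1 evaluates this limit. At $k=n$ the componentwise estimator is undefined, while the minimax variance is $\bar e(\sigma^2+B^2)D_n$. Convergence may be slow, and (3) is meant to establish attainability rather than to serve as a practical algorithm.

*Table 1. Limiting Variance Efficiency of the Componentwise Estimator*

| $b/a$ | $D_n/\log n$ | $\tau=1$ | $\tau=3$ | $\tau=10$ |
|---|---|---|---|---|
| 1.25 | .155 | .14 | .37 | .79 |
| 2 | .348 | .29 | .65 | .97 |
| 5 | 1.071 | .66 | .96 | 1.00 |

## APPENDIX A: PROOF OF LEMMA 3.1

Put $\tau=(1-\rho)/(1+\rho)$. The map $v=(1-\zeta)/\{\tau(1+\zeta)\}$ sends the unit disc to the right half-plane and $[0,\rho]$ to $[1,1/\tau]$. The integral

$$\mathcal E(v)=\int_0^v\{(1-y^2)(1-\tau^2y^2)\}^{-1/2}dy$$

maps the first quadrant onto a rectangle. Its vertical sides are the images of the imaginary half-axis and $[1,1/\tau]$.

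By reflection, $\omega(\zeta)=\operatorname{Re}\mathcal E(v)/\mathcal E(1)$ is continuous on the closed disc and harmonic off $[0,\rho]$. It equals one on that segment and zero on the circle. Also $-\omega'(1)=1/\{2\tau\mathcal E(1)\}=\gamma(\rho)$.

The function $\omega$ is superharmonic. The Riesz decomposition (Ransford 1995) therefore gives $\lambda>0$ and a probability measure $\mu$ on $[0,\rho]$ with

$$\int\log[\zeta,s]\,d\mu(s)=-\lambda\omega(\zeta),\qquad [\zeta,s]=\Big|\frac{\zeta-s}{1-s\zeta}\Big|. \tag{A.1}$$

Since $\omega$ is bounded, $\mu$ has no atoms. Choose the points so that $\mu([\zeta_{j-1},\zeta_j])=1/d$ for each consecutive interval.

Their empirical measures converge weakly to $\mu$. Differentiating (A.1) at one gives

$$\frac{\Pi_d'(1)}d=\frac1d\sum_j\frac{1+\zeta_j}{1-\zeta_j}\longrightarrow\int\frac{1+s}{1-s}\,d\mu(s)=\lambda\gamma(\rho).$$

For the second assertion, bound $\log[\zeta,s]$ above by the continuous kernel $\max(\log[\zeta,s],-M)$. Its empirical averages converge uniformly in $\zeta\in[0,\rho]$. As $M\to\infty$, their limits decrease uniformly to $-\lambda$, by Dini's theorem.

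Finally, $[\zeta_j,s]$ increases as $s$ moves away from $\zeta_j$. Compare each $\zeta_i$, $i\ne j$, with the adjacent interval on the side nearer $\zeta_j$. This gives

$$\log|\Pi_d'(\zeta_j)|\ge\sum_{i\ne j}\log[\zeta_j,\zeta_i]\ge d\int\log[\zeta_j,s]\,d\mu(s)=-\lambda d.\qquad\square$$

## APPENDIX B: A LEAST FAVORABLE PRIOR

We use two published facts about matrices with independent standard normal entries.

**R1** (Davidson and Szarek 2001). For a $p\times q$ matrix with $p\ge q$, all singular values lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2\exp(-x^2/2)$.

**R2** (Bai, Miao, and Yao 2003). Let $\mathbf Z$ be $n\times k$ with $\kappa\to1$. For some $c>0$, the spectral distribution of $\mathbf Z\mathbf Z^T/n$ is within Kolmogorov distance $O_p(n^{-c})$ of the Marchenko–Pastur law $F_\kappa$. This law has mass $(1-\kappa)_+$ at zero and continuous part

$$\frac{2\kappa\sin^2\phi}{\pi x}\,d\phi,\qquad x=1+\kappa-2\sqrt\kappa\cos\phi,\quad 0<\phi<\pi.$$

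As in Verzelen and Gassiat (2018) and Kong and Valiant (2018), we align the regression coefficients with a hidden perturbation of $\Sigma$. We choose its law so that the posterior is exactly Gaussian.

Suppose $k=O(n)$. Let $d=O(\log n)$, let $\nu_1,\dots,\nu_d$ be positive and bounded away from zero, and put

$$r(x)=1+\sum_{j=1}^dw_j\frac{\nu_jx}{x+\nu_j},\qquad w_j\in\mathbb R. \tag{B.1}$$

Draw a $k\times d$ matrix $\mathbf G$, with columns $\mathbf g_j$, from the density proportional to

$$\det(\mathbf I+\mathbf G\mathbf G^T)^{-n/2}\exp\Big(-\frac n2\sum_j\nu_j|\mathbf g_j|^2\Big).$$

Let $\mathbf H=\mathbf Z(\mathbf I+\mathbf G\mathbf G^T)^{-1/2}$, with $\mathbf Z$ independent of $\mathbf G$, and put $\mathbf S=\mathbf H\mathbf H^T/n$. Then $\mathbf Z\mathbf Z^T/n-\mathbf S$ is nonnegative definite and has rank at most $d$.

The determinant in the prior cancels the one in the likelihood of $\mathbf H$. Given $\mathbf H$, the columns are therefore independent, with

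$$\mathbf g_j\sim N(0,\mathbf C_j),\qquad \mathbf C_j=(n\nu_j\mathbf I+\mathbf H^T\mathbf H)^{-1}. \tag{B.2}$$

The entries of $\mathbf G^T\mathbf G$ have conditional variance $O(k/n^2)$. Consequently,

$$\|\mathbf G\|_{\rm op}^2=\max_j\operatorname{tr}\mathbf C_j+o_p(1),\qquad \operatorname{tr}\mathbf C_j\le\kappa/\nu_j. \tag{B.3}$$

**Lemma B.1.** Let $v_n=O(\log n)$ be bounded away from zero, with $n^{3/4}v_n^{1/4}=o(k)$. Suppose that, for some $\varepsilon>0$ and $s_0<b/a-1$,

$$\max_j|w_j|=O(n^{3/8-\varepsilon}),\qquad \max_j\operatorname{tr}\mathbf C_j\le s_0+o_p(1),\qquad \frac1n\operatorname{tr}r(\mathbf S)^2\le\frac{1+o_p(1)}{v_n}.$$

Then $\Delta_n^*\ge\{1-o(1)\}\delta(V)$, where $V=\bar e(\sigma^2+B^2)v_n$.

*Proof of Lemma B.1.* **The alternatives.** Put $h=h(V)$. By approximating and slightly shrinking $K/\|K''\|$, choose a smooth, compactly supported $\varphi$ with $\|\varphi''\|\le1$, $\|\varphi\|^2<3$, and $\varphi(0)$ arbitrarily close to $2^{1/4}$. Let $\psi(s)=Lh^{3/2}\varphi\{(s-t)/h\}$. Then $\psi(t)/\delta(V)$ is arbitrarily close to one, and

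$$N\|\psi\|^2/V=z^2\|\varphi\|^2/3<z^2. \tag{B.4}$$

Let $\chi(s)=\chi_0\{(s-t)/h\}$. Here $\chi_0$ is smooth, compactly supported, takes values in $[0,1]$, and equals one on the support of $\varphi$.

Fix $B'<B$ and $b'$ with $a(1+s_0)<b'<b$. Define $\mathbf p,\mathbf q\in\mathbb R^d$ by

$$p_j=\sqrt{\nu_j}/\log n,\qquad q_j=\bar e^{-1}\sqrt{\nu_j}\,w_j\log n.$$

Take $\mathbf g_0\sim N(0,\mathbf I/k)$, $\eta_i\sim N(0,1/\bar e)$, and $\epsilon_{ij}\sim N(0,\sigma^2)$, independently of one another and of everything else. With $\mathbf H_i^T$ the $i$th row of $\mathbf H$, set

$$\mathbf W_i=\sqrt{b'}\,\mathbf H_i,\qquad X_i^{(0)}=\mathbf H_i^T\mathbf G\mathbf p+\eta_i,$$

$$\beta_0=\pm\psi,\qquad \sqrt{b'}\,\boldsymbol\beta_*=\pm\psi\,\mathbf G(\mathbf q-\mathbf p)+B'\chi\,\mathbf g_0.$$

For each sign, $(\mathbf G,\mathbf g_0)$ indexes a model of the form (1).

**Membership in $\mathcal P_n$.** By (B.2) and (B.3), $|\mathbf G\mathbf p|=o_p(1)$ and $h^{3/2}|\mathbf G\mathbf q|=o_p(1)$. In operator norm, $\Sigma$ is thus within $o_p(1)$ of

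$$\operatorname{diag}\{1/\bar e,\ b'(\mathbf I+\mathbf G\mathbf G^T)^{-1}\},$$

and $\mathbf u^T\Sigma^{-1}\mathbf u=\bar e$ exactly. Since $|\mathbf g_0|\to1$ in probability, $\sup_s|\boldsymbol\beta_*(s)|_W\le B'+o_p(1)$. Also $\int|\boldsymbol\beta_*''|^2=O_p(h^{-3})=o_p(k)$. Both models therefore belong to $\mathcal P_n$ with prior probability tending to one.

**The conditional mean.** Put $\boldsymbol\xi=\boldsymbol\eta+\mathbf H\mathbf G\mathbf q$. Then

$$Y_{ij}=\pm\psi(t_{ij})\xi_i+B'\chi(t_{ij})\mathbf H_i^T\mathbf g_0+\epsilon_{ij}.$$

Given $\mathbf H$, the vectors $\boldsymbol\xi$ and $\mathbf X^{(0)}=(X_i^{(0)})$ are jointly normal and centered. By (B.2),

$$\operatorname{cov}(\boldsymbol\xi,\mathbf X^{(0)}\mid\mathbf H)=\bar e^{-1}\mathbf I+\sum_jp_jq_j\mathbf S(\mathbf S+\nu_j\mathbf I)^{-1}=\bar e^{-1}r(\mathbf S).$$

Moreover, $\operatorname{var}(\mathbf X^{(0)}\mid\mathbf H)\succeq\bar e^{-1}\mathbf I$. Hence $\bar{\boldsymbol\xi}=E(\boldsymbol\xi\mid\mathcal X)$ satisfies

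$$E(|\bar{\boldsymbol\xi}|^2\mid\mathbf H)\le\bar e^{-1}\operatorname{tr}r(\mathbf S)^2. \tag{B.5}$$

The covariates and times have the same law under both signs. Given them, the responses are $N(\pm\mathbf a,\Gamma)$, where $a_{ij}=\psi(t_{ij})\bar\xi_i$ and $\Gamma$ does not depend on the sign.

**The conditional covariance.** Only $O_p(nh)=o_p(k)$ subjects visit the support of $\chi$. The matrix $(\mathbf I+\mathbf G\mathbf G^T)^{-1}$ dominates a projection of rank $k-d$. By R1, the matrix $(\mathbf H_i^T\mathbf H_{i'}/k)$ for these subjects is at least $\{1-o_p(1)\}\mathbf I$.

Let $I_{ij}$ indicate that $t_{ij}$ is the only visit of subject $i$ in that support. Fix $B''<B'$. With probability tending to one, $\Gamma$ dominates the diagonal matrix with entries $\sigma^2+B''^2\chi(t_{ij})^2I_{ij}$. On this event,

$$\mathbf a^T\Gamma^{-1}\mathbf a\le\mathcal I:=\sum_{i,j}\frac{\psi(t_{ij})^2\bar\xi_i^2}{\sigma^2+B''^2I_{ij}}.$$

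The times are independent of $\mathcal X$, and a second visit to the support has probability $O(h)$. Thus (B.5) gives

$$E(\mathcal I\mid\mathbf H)\le\{1+o_p(1)\}\frac{N\|\psi\|^2}{\bar e(\sigma^2+B''^2)v_n}.$$

Take $B''$ close enough to $B$. By (B.4), there is $z'<z$ such that this bound is at most $z'^2$ with probability tending to one.

**Testing.** The smallest sum of error probabilities in testing the sign is $2E\Phi\{-(\mathbf a^T\Gamma^{-1}\mathbf a)^{1/2}\}$. The function $x\mapsto\Phi(-\sqrt x)$ is decreasing and convex, so this sum is at least $2\Phi(-z')-o(1)$. If $\Delta_n(T)<\psi(t)$, the sign of $T$ gives a test with error sum at most $\alpha+o(1)$. This is impossible for large $n$, because $2\Phi(-z')>\alpha$. $\square$

## APPENDIX C: TWO TECHNICAL LEMMAS

Upper bounds are proved along arbitrary sequences of models, which makes them uniform. Put $\mathbf x(s)=\boldsymbol\beta(s)-\beta_0(t)\mathbf u$. Let $\mu_n$ be the probability measure on $[0,1]$ with density proportional to $K_h^2(s-t)$.

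**Lemma C.1.** Assume A1–A4, but require of $\boldsymbol\beta_*$ only that $\sup_s|\boldsymbol\beta_*(s)|=O(1)$. Let $v_n\ge1$ and $h^4\asymp v_n/n\to0$. Suppose that

$$n^{-1}\sum_iA_i\mathbf X_i^T\mathbf y=\mathbf u^T\mathbf y+o_p(h^{3/2}) \tag{C.1}$$

for every bounded nonrandom sequence $\mathbf y$, and that

$$n^{-1}\sum_i|A_i|^3\Big\{1+|X_i^{(0)}|^3+\int|\mathbf X_i^T\mathbf x|^3d\mu_n\Big\}=O_p(v_n^{3/2}). \tag{C.2}$$

Then $T(A,h)-\beta_0(t)=\mathcal B_n+S_n+o_p(h^{3/2})$, where $\mathcal B_n$ is nonrandom and

$$|\mathcal B_n|\le\{1+o(1)\}L\|K''\|h^{3/2},$$

$$\operatorname{var}(S_n\mid\mathcal X)\le\frac{\|K\|^2+o(1)}{Nh}\cdot\frac1n\sum_iA_i^2\Big\{\sigma^2+\int(\mathbf X_i^T\mathbf x)^2d\mu_n\Big\}. \tag{C.3}$$

Given $\mathcal X$, the bounded Lipschitz distance between the law of $h^{-3/2}S_n$ and the centered normal law with the same variance tends to zero in probability.

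*Proof of Lemma C.1.* Divide the numerator and denominator of (2) by $N$. The denominator has conditional mean $1+o_p(1)$ and conditional variance $O_p\{v_n/(nh)\}=o_p(1)$. The numerator of $T-\beta_0(t)$ is

$$N^{-1}\sum_iA_i\sum_jK_h(t_{ij}-t)\{\mathbf X_i^T\mathbf x(t_{ij})+\epsilon_{ij}\}.$$

By (C.1), its conditional mean is $\mathcal B_n+o_p(h^{3/2})$, with $\mathcal B_n=\int_0^1K_h(s-t)\{\beta_0(s)-\beta_0(t)\}ds$.

Condition A3 bounds $\beta_0'$. Extend $\beta_0$ linearly outside $[0,1]$ and use the identity for $K+K^{(4)}$. Up to an exponentially small error,

$$\mathcal B_n=-h^2\int K''(v)\beta_0''(t+hv)\,dv. \tag{C.4}$$

Cauchy–Schwarz gives the bias bound.

Let $S_n$ be the conditionally centered numerator. Its signal and error parts are uncorrelated. Two kernel-weighted errors from one subject have covariance at most $\sigma^2(\int|K|)^2=o(1/h)$. This proves (C.3).

The subjects' contributions are conditionally independent. By (C.2), their third absolute moments sum to $O_p\{v_n^{3/2}(nh)^{-2}\}=o_p(h^{9/2})$. Lindeberg's replacement argument gives the normal approximation. $\square$

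**Lemma C.2.** Assume A2. In (3), let $J=O(\log n)$, $\max_j|c_j|=O(1)$, and $|k-n|+|n'-n|=O(n/\log n)$. Put $\mathbf f=\Sigma^{1/2}\hat{\boldsymbol\omega}$ and $\bar c_s=\max_{s\le j\le J}|c_j|$. Then, uniformly over unit vectors $\mathbf v$,

$$E|\mathbf f|^2\le\bar e\sum_{s=0}^J\bar c_s^2\Big(\frac{k+1}{n'}\Big)^s+o(1),\qquad \operatorname{var}(|\mathbf f|^2)+\operatorname{var}(\mathbf v^T\mathbf f)\le n^{-1+o(1)}.$$

*Proof of Lemma C.2.* Work in an eigenbasis of $\Lambda=\Sigma/b$, with eigenvalues $\Lambda_l\in(0,1]$. Put $\mathbf Z_i=\Sigma^{-1/2}\mathbf X_i$ and $\mathbf y=\Sigma^{-1/2}\mathbf u$, so that $|\mathbf y|^2\le\bar e$. Each factor in (3) equals

$$(\mathbf I-\Lambda)-\Lambda^{1/2}(\mathbf Z_i\mathbf Z_i^T-\mathbf I)\Lambda^{1/2}.$$

Expansion gives $\mathbf f=\sum_{s=0}^J\mathbf f_s$, where

$$(\mathbf f_s)_{l_0}=\frac{(-1)^s}{(n')_s}\sum_{i_1,\dots,i_s\ \rm distinct}\ \sum_{l_1,\dots,l_s}c(l_0,\dots,l_s)\prod_{r=1}^s\big(Z_{i_rl_{r-1}}Z_{i_rl_r}-1_{[l_{r-1}=l_r]}\big)\,y_{l_s}.$$

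Here $(n')_s$ is a falling factorial and, with $c_j=0$ for $j>J$,

$$c(l_0,\dots,l_s)=\sum_{j_0,\dots,j_s\ge0}c_{s+j_0+\dots+j_s}\prod_{r=0}^s\Lambda_{l_r}(1-\Lambda_{l_r})^{j_r}.$$

The products in this last sum add to one. Hence $|c(l_0,\dots,l_s)|\le\bar c_s$.

We count Gaussian pairings in the manner of Füredi and Komlós (1981). Represent $\mathbf f_s$, $s\ge1$, by a chain with vertices $l_0,i_1,l_1,\dots,i_s,l_s$ and one edge for each Gaussian factor. An inner product $\mathbf f_s^T\mathbf f_{s'}$ is a path made of two chains meeting at a junction. An inner product with a fixed vector, including $\mathbf f_0$, is a path with no junction.

The moments we need involve $p\in\{1,2\}$ paths, with $2H$ edges in all and $H\le4J$. Wick's formula sums over pairings of these edges. Centering and the distinctness of subjects exclude pairs within one chain.

For a given pairing, link the subject ends of each pair of edges, and likewise their coordinate ends. Linked indices must be equal. The links form cycles and $p$ open strands, and a cycle of length one can occur only at a junction.

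Let $n_1\le p$ count the cycles of length one. Let $T_3$ count the vertices on cycles of length at least three, and $T_0$ the interior vertices on open strands. Write the total number of cycles as $H-g$. There are $2H-p$ interior vertices, so

$$2g\ge p-n_1+T_3/3+T_0. \tag{C.5}$$

Thus at most $6+6g$ vertices lie outside cycles of length two.

Read each path from left to right. At a vertex on a cycle of length two, the partner of the incoming edge determines the partner of the outgoing edge. A pairing is therefore determined by at most $6+6g$ of its pairs. There are at most $(4H^2+1)^{6+6g}$ pairings with a given $g$.

Each cycle allows at most $\max(n',k+1)$ index values. Each open strand contributes at most the product of the norms of its two end vectors. The falling factorials have product comparable to $\max(n',k+1)^H$. Each pairing thus contributes $O(n^{-g})$, and all pairings with $g\ge1$ together contribute at most $n^{-1+o(1)}$.

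If $g=0$, (C.5) gives $n_1=p$ and $T_3=T_0=0$. Moving outward from the junctions shows that each path is folded onto itself. Such pairings cancel in a covariance. In $E|\mathbf f_s|^2$, the unique fold contributes at most $\bar c_s^2|\mathbf y|^2(k+1)^s/(n')_s$. Summing over the at most $(J+1)^4$ combinations of orders proves the lemma. $\square$

## APPENDIX D: PROOFS OF MAIN THEOREMS

*Proof of Theorem 3.1.* Take $v_n=1/(1-\kappa)$. Since $n^{-1}\sum_i\widehat U_i\mathbf X_i=\mathbf u$, (C.1) holds exactly. The quantity $\hat e=n^{-1}\sum_i\widehat U_i^2$ has the law of $n\,\mathbf u^T\Sigma^{-1}\mathbf u/\chi^2_{n-k}$. Hence $\hat e=\{1+o_p(1)\}v_n\mathbf u^T\Sigma^{-1}\mathbf u$.

By rotational invariance, $\mathbf o=(\widehat U_i)/(n\hat e)^{1/2}$ is uniform on the unit sphere. Cauchy–Schwarz gives $E|\sqrt n\,o_i\mathbf X_i^T\mathbf y|^r\le C_r|\mathbf y|^r$, and the moments of $\sqrt n\,o_i$ are bounded. This proves (C.2).

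If $\mathbf u^T\mathbf y=0$, then $\mathbf o$ and the direction $\mathbf o'$ of $(\mathbf X_i^T\mathbf y)$ form a uniformly distributed orthonormal pair. Constructing this pair from two Gaussian vectors shows that $n\sum_io_i^2o_i'^2\to1$ in probability. With the moment bound, this gives

$$E\Big|(n\hat e)^{-1}\sum_i\widehat U_i^2(\mathbf X_i^T\mathbf y)^2-\mathbf y^T\Sigma\mathbf y\Big|\to0,$$

uniformly over such bounded $\mathbf y$.

Now $\int(\mathbf u^T\mathbf x)^2d\mu_n\to0$, and centering changes the signal variance only by $O_p(\hat e/n)$. The signal part of $\operatorname{var}(S_n\mid\mathcal X)$ is therefore

$$\frac{\|K\|^2\hat e}{Nh}\Big\{\int|\boldsymbol\beta_*|_W^2\,d\mu_n+o_p(1)\Big\}. \tag{D.1}$$

The error part is at most $\{1+o(1)\}\|K\|^2\hat e\sigma^2/(Nh)$. Lemma C.1 and (4) give the upper bound.

For the reverse bound, take $\Sigma=\mathbf I/\bar e$, independent $N(0,\sigma^2)$ errors, and constant $\boldsymbol\beta_*$ with $|\boldsymbol\beta_*|_W=B$. Let $\beta_0(s)=-Lh^{3/2}K\{(s-t)/h\}/\|K''\|$. By (C.4) and (D.1), both the bias and variance bounds are asymptotically attained. $\square$

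*Proof of Theorem 3.2, parts (a) and (b).* For the lower bound in (a), take $\Sigma=\mathbf I/\bar e$, $\boldsymbol\beta_*=0$, independent $N(0,\sigma^2)$ errors, and $\beta_0=\pm\psi$ with $V=\bar e\sigma^2$. Then $E(\mathbf a^T\Gamma^{-1}\mathbf a)=N\|\psi\|^2/V$, and the testing step of Lemma B.1 applies.

For the upper bounds, use $h=h(\bar e\sigma^2)$ in (a) and $h=h(V_n^C)$ in (b). Both have order $n^{-1/4}$. Taylor's formula and A3 give $\sup|\boldsymbol\beta'|\le C\{w^{-1}+(kw)^{1/2}\}$ for $0<w\le1/2$. Thus $\boldsymbol\beta$ has Lipschitz constant $O(k^{1/3})$.

Let $I=[t-\eta h,t+\eta h]$, and let $\bar{\boldsymbol\beta}$ be the average of $\boldsymbol\beta$ over $I$. From the first $n_1$ subjects, with sample matrix $\widehat\Sigma_1$, form

$$\tilde{\mathbf m}=(2\eta hn_1)^{-1}\sum_{i\le n_1}1_{[t_{i1}\in I]}\mathbf X_iY_{i1},\qquad \tilde{\boldsymbol\beta}=\widehat\Sigma_1^{-1}\tilde{\mathbf m}.$$

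The vector $\tilde{\mathbf m}$ has mean $\Sigma\bar{\boldsymbol\beta}$ and covariance at most $C(\eta hn_1)^{-1}\mathbf I$. By R1, $\|\widehat\Sigma_1-\Sigma\|_{\rm op}=o_p(1)$ if $k=o(n_1)$.

For (a), take $\eta=1$ and $n_1=o(n)$ with $k=o(n_1h)$. Then $|\tilde{\boldsymbol\beta}-\boldsymbol\beta(t)|=o_p(1)$. Apply the componentwise estimator to the remaining subjects, with responses $Y_{ij}-\mathbf W_i^T\tilde{\boldsymbol\beta}_*$. Since $k^{1/3}h\to0$, the integral in (D.1) becomes $o_p(1)$. This proves (a).

For (b), take $n_1=\lfloor n/2\rfloor$. Write $\tilde{\mathbf m}-\Sigma\bar{\boldsymbol\beta}=\sum_i\mathbf e_i$, with independent centered terms. For a nonrandom matrix $\mathbf M$ of bounded operator norm,

$$\operatorname{var}\sum_{i\ne j}\mathbf e_i^T\mathbf M\mathbf e_j=O\{k/(nh)^2\},\qquad \sum_iE|\mathbf e_i^T\mathbf M\mathbf e_i|^{3/2}=O\{k^{3/2}/(nh)^2\}.$$

Both tend to zero. Hence $|\tilde{\boldsymbol\beta}_*|_W^2$ is within $o_p(1)$ of a nonrandom number bounded by some $C_\eta$. Bounded nonrandom linear forms in $\tilde{\boldsymbol\beta}-\bar{\boldsymbol\beta}$ are $o_p(1)$.

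For $0<\theta<1/2$, the $\mu_n$-average over $I$ of $|\boldsymbol\beta_*-\theta\tilde{\boldsymbol\beta}_*|_W^2$ is therefore within $o_p(1)$ of a nonrandom number at most

$$(1-2\theta)B^2+C\theta\eta+C_\eta\theta^2.$$

Choose $\eta$, and then $\theta$, small enough that this is at most $(1-\theta)B^2$.

Average the componentwise estimators of the two halves, after subtracting $\theta1_{[t_{ij}\in I]}\mathbf W_i^T\tilde{\boldsymbol\beta}_*$ from the responses of the second half. By (D.1), the second conditional variance is free of the pilot to first order. Applying Lemma C.1 successively shows that, given $\mathcal X$, the two stochastic terms are asymptotically independent and normal. The bias bound in (4) is unchanged. Since $\mu_n(I)$ has a positive limit, the variance bound is reduced by a fixed factor. This proves (b). $\square$

*Proof of Theorem 3.2(c), lower bound.* By passing to subsequences, assume $\kappa\to\kappa_0\le1$.

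Suppose first that $\kappa_0<1$. Choose $\nu$ with $1/\nu<b/a-1$, fix distinct $\nu_1,\dots,\nu_d\in[\nu,2\nu]$, and let $r(x)=\prod_j(1+x/\nu_j)^{-1}$. This has the form (B.1), with fixed $w_j$.

By R1 and interlacing, at least $k-d$ eigenvalues of $\mathbf S$ exceed $(1-\sqrt{\kappa_0})^2/2$ with probability tending to one. Given $\varepsilon>0$, a large fixed $d$ then gives $n^{-1}\operatorname{tr}r(\mathbf S)^2\le1-\kappa+\varepsilon$. Apply Lemma B.1 and let $\varepsilon\downarrow0$.

Now suppose that $\kappa\to1$. Fix $\rho<1-a/b$ and a small $\varepsilon>0$. Take $\Pi=\Pi_d$ from Lemma 3.1, with $d=\lfloor(3/8-\varepsilon)\lambda^{-1}\log n\rfloor$. Define

$$R(\zeta)=\frac{\Pi(\zeta)-1/\Pi(\zeta)}{\zeta-1/\zeta},\qquad r(x)=\frac{R(\zeta)}{R(\sqrt\kappa)},\qquad x=1+\kappa-\sqrt\kappa\,(\zeta+1/\zeta).$$

Because $\Pi(1/\zeta)=1/\Pi(\zeta)$, the function $r$ is rational in $x$. It is bounded at infinity and $r(0)=1$. Its poles are simple and lie at $-\nu_j$, where

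$$\nu_j=(1-\sqrt\kappa\,\zeta_j)(\sqrt\kappa-\zeta_j)/\zeta_j,\qquad 1\le j\le d.$$

Thus $r$ has the form (B.1).

We first bound $r$. Put $s=\min(\kappa^{1/2},\kappa^{-1/2})$, so that $R(s)=R(\sqrt\kappa)$. For small $y\ge0$, the function $f(y)=-\log\Pi\{\exp(-y)\}$ has $f(0)=0$ and $f'\asymp d$. Therefore

$$R\{\exp(-y)\}=\frac{\sinh f(y)}{\sinh y}\asymp d\,\frac{\sinh f(y)}{f(y)}.$$

It follows that $R(s)\ge cd$, and that $0<R(\zeta)\le CR(s)$ for $s\le\zeta\le1$. The same calculation near $-1$ gives $|R|\le Cd$ for $y=O(n^{-1/8})$. On the unit circle, $R=\operatorname{Im}\Pi/\sin\phi$, and again $|R|\le Cd$. Consequently,

$$|r(x)|\le C\quad\text{for }0\le x\le(1+\sqrt\kappa)^2+n^{-1/4}. \tag{D.2}$$

We now check the three conditions of Lemma B.1. First, computing residues gives

$$|w_j|\nu_j^2=\frac{\sqrt\kappa}{R(s)\,\zeta_j\,|\Pi'(\zeta_j)|}.$$

Since $\zeta_j\nu_j\ge c$, Lemma 3.1 yields $\max|w_j|\le C\exp(\lambda d)=O(n^{3/8-\varepsilon})$.

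Second, $\min_j\nu_j\to\nu=(1-\rho)^2/\rho$. By R2 and interlacing,

$$\max_j\operatorname{tr}\mathbf C_j\to\int\frac{dF_1(x)}{x+\nu}=\frac\rho{1-\rho}<\frac ba-1$$

in probability. Here we used that the integral is the positive solution $y$ of $\nu y(1+y)=1$.

Third, the continuous part of $\int r^2dF_\kappa$ equals

$$\frac{\kappa}{\pi R(s)^2}\int_0^\pi\frac{1-\operatorname{Re}\{\Pi(\exp(i\phi))^2\}}{1+\kappa-2\sqrt\kappa\cos\phi}\,d\phi=\frac{\kappa\{1-\Pi(s)^2\}}{R(s)^2|1-\kappa|}=\frac{|1-\kappa|\,\Pi(s)^2}{1-\Pi(s)^2},$$

by Poisson's formula. Add the atom when $\kappa<1$, and use $\Pi(s)=1/\Pi(\sqrt\kappa)$ when $\kappa>1$. In both cases,

$$\int r^2dF_\kappa=\frac{1-\kappa}{1-\Pi(\sqrt\kappa)^2}=:\frac1{v_n}. \tag{D.3}$$

The case $\kappa=1$ follows by continuity. We have $\Pi(\sqrt\kappa)^2=\kappa^{D'}$ with

$$D'\sim\Pi'(1)\sim(3/8-\varepsilon)\gamma(\rho)\log n.$$

In particular, $1\le v_n=O(\log n)$.

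By R1, the spectrum of $\mathbf S$ lies in the interval of (D.2) with probability tending to one. On that interval $r^2$ is bounded and has $O(d)$ monotone pieces, so its total variation is $O(d)$. Hence R2 and interlacing give

$$n^{-1}\operatorname{tr}r(\mathbf S)^2=v_n^{-1}+O_p\{d(n^{-c}+d/n)\}=\{1+o_p(1)\}/v_n.$$

Lemma B.1 now applies. Let $\varepsilon\downarrow0$ and $\rho\uparrow1-a/b$. Since $D_n\log\kappa$ is bounded above, $(1-\kappa^{D'})/(1-\kappa^{D_n})$ tends to one uniformly as $D'/D_n\to1$. $\square$

*Proof of Theorem 3.2(c), upper bound.* If $(1-\kappa)\log n\to\infty$, then $V_n^*\sim V_n^C$ and Theorem 3.1 suffices. By passing to subsequences, we may therefore assume $|1-\kappa|\log n=O(1)$.

Put $\rho=1-a/b$ and fix $\varepsilon\in(0,1/8)$. By Lemma 3.1, choose a fixed product $\Pi$ such that $\vartheta=\max_{[0,\rho]}|\Pi|$ satisfies $\Pi'(1)\le(1+\varepsilon)\gamma(\rho)\log(1/\vartheta)$. Set

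$$M=\Big\lceil\frac{(3/8+\varepsilon)\log n}{\log(1/\vartheta)}\Big\rceil,\qquad D'=\lceil M\Pi'(1)\rceil,\qquad \ell=\lceil M^{3/4}\rceil,\qquad Q(\zeta)=\frac1\ell\sum_{j<\ell}\zeta^j.$$

Define the coefficients in (3) by

$$\sum_{j\ge0}c_j\zeta^j=\frac{1-Q\Pi^M}{1-\zeta}=\frac{1-Q\zeta^{D'}}{1-\zeta}+Q\,\frac{\zeta^{D'}-\Pi^M}{1-\zeta}.$$

The coefficients of the first term lie in $[0,1]$ and vanish for $j\ge D'+\ell$.

At $\zeta=\exp(i\phi)$, we have $|\zeta^{D'}-\Pi^M|\le\min(2,|\phi|+CM\phi^2)$. By Parseval's identity, the squared coefficients of the last fraction sum to $O(M^{1/2})$. After multiplication by $Q$, each coefficient is $O(M^{1/4}\ell^{-1/2})=o(1)$. Thus, uniformly in $j$,

$$|c_j|\le1_{[j<D'+\ell]}+o(1).$$

Choose $J=O(\log n)$ with $\rho^J\le1/n$. The spectrum of $\mathbf I-\Sigma/b$ lies in $[0,\rho]$, so

$$|\Sigma E\hat{\boldsymbol\omega}-\mathbf u|\le\vartheta^M+O(1/n)=O(n^{-3/8-\varepsilon}). \tag{D.4}$$

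Let $v_n=(1-\kappa^{D'})/(1-\kappa)$, which has order $\log n$. Put $V=\bar e(\sigma^2+B^2)v_n$ and $h=h(V)$. Each training set has size $n'=n\{1-O(\log^{-2}n)\}$. Hence $\{(k+1)/n'\}^s\sim\kappa^s$ uniformly for $s\le J$. Lemma C.2 and a union bound give

$$|\mathbf f|^2\le\{1+o_p(1)\}\bar ev_n$$

simultaneously for all groups.

Given its training set, the subjects of a group are independent, and $(A_i,\mathbf X_i)$ is jointly normal. Their conditional moments are

$$E(A_i\mathbf X_i^T\mathbf y)=\mathbf y^T\Sigma^{1/2}\mathbf f,\qquad EA_i^2=|\mathbf f|^2,$$

$$E\{A_i^2(\mathbf X_i^T\mathbf y)^2\}=|\mathbf f|^2\,\mathbf y^T\Sigma\mathbf y+2(\mathbf y^T\Sigma^{1/2}\mathbf f)^2.$$

For bounded $\mathbf y$, the last term has bounded expectation by (D.4) and Lemma C.2, so it is negligible relative to $v_n$.

Each group has $n^{1-o(1)}$ subjects. By Chebyshev's inequality and a union bound, the group averages in (C.1)–(C.3) differ from their conditional means by $O_p(n^{-1/2+o(1)})$. Together with (D.4) and Lemma C.2, this proves (C.1) and (C.2). It also bounds (C.3) by $\{1+o_p(1)\}\|K\|^2V/(Nh)$.

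Lemma C.1 and (4) give $\Delta_n^*\le\{1+o(1)\}\delta(V)$. Finally, $D'\le\{1+O(\varepsilon)+o(1)\}D_n$. Letting $\varepsilon\downarrow0$ completes the proof. $\square$

*Proof of Corollary 3.1.* If $k/n^{3/4}$ is bounded along a subsequence, Theorems 3.1 and 3.2(b) exclude optimality. Otherwise, Theorems 3.1 and 3.2(c) give

$$\Delta_n^*/\Delta_n(\hat\beta_0)\sim(1-\kappa^{D_n})^{3/8}.$$

This tends to one exactly when $(1-\kappa)\log n\to\infty$. $\square$
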